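\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{A Classification of Maximally Decisive Paretian, Permutation-Invariant Social Welfare Relations on Finite-Valued Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider a countably infinite population and distributions of welfare that take finitely many values. We characterize all the preorders that satisfy Strong Pareto and Permutation Invariance and cannot be extended without violating one of them. They are exactly the Paretian lexicographic rules that alternate invariant complete orderings with tests of whether infinitely many people cross a threshold. No independence, separability or continuity axiom is used. Every such relation ranks finite changes among infinitely occupied levels by a lexicographic list of utility sums, and leaves two distributions unranked only if two infinite groups exchange relative positions. Adding a prioritarian axiom for finite changes and a transfer axiom for infinite ones yields a largest egalitarian relation, answering a question of Goodman and Lederman.
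\end{abstract}

\section{Introduction}

Since Ramsey (1928), economists have looked for a way of ranking infinite distributions of welfare that responds to each person's interests and favors nobody. The obstacles are well known. Strong Pareto contradicts indifference to all permutations of the population (Van Liedekerke 1995). Complete orderings that satisfy it and are indifferent to finite permutations exist (Svensson 1980), but they have neither a numerical representation (Basu and Mitra 2003) nor an explicit description (Zame 2007, Lauwers 2010).

Permutation Invariance is another way to express impartiality. It requires that a comparison survive when the same relabeling is applied to both distributions. It is consistent with Strong Pareto, but only if some distributions go unranked (Askell 2018). Goodman and Lederman (2024) ask how many comparisons can be kept. With two welfare levels, they show that one relation contains every relation satisfying the two axioms. For finite-valued distributions in general, they show that the utilitarian Sum Preorder is likewise largest once a third axiom, Quasi-Independence, is imposed.

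This leaves two questions. First, what do efficiency and impartiality permit on their own? Quasi-Independence is a substantive utilitarian commitment, and a theorem that assumes it does not tell us which gaps in the ranking are the price of impartiality. Second, as Goodman and Lederman ask, are there similar results for egalitarian criteria?

Our main result (Theorem \ref{main}) answers the first question on the whole of their finite-valued domain. Call a relation satisfying the two axioms \emph{maximally decisive} if nothing can be added to it while keeping the axioms and its strict rankings. Every relation satisfying the axioms extends to one of these. We show that they are exactly the Paretian \emph{threshold rules}. Such a rule begins with a complete ordering. To break ties it draws a line in each distribution and asks whether infinitely many people cross it. If they do so in one direction only, that decides the comparison. If they do so in both, the distributions are incomparable. Otherwise the rule passes to another complete ordering, then another line, and so on. Thus the conflict already visible with two levels is the only obstacle to comparability on this domain.

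The classification has an unexpected consequence. When people move among levels that are and remain infinitely occupied, all the complete orderings involved must be additive, and the possible rules can be listed explicitly (Theorem \ref{lists}). Finite changes of this kind are ranked by a lexicographic list of utility sums, although no axiom resembling separability was assumed. Infinite gains and losses of this kind can be traded against each other only by giving one threshold priority over another.

We then answer the second question. For each strictly increasing concave utility function, exactly one relation on finite-valued distributions satisfies the two axioms, respects utility sums for finite changes, and weakly favors arbitrary families of simultaneous Pigou--Dalton transfers (Theorem \ref{egal}). Finally, the argument for additivity extends to uncertainty. With finitely many states and levels, the two axioms, statewise dominance and completeness for finite changes imply that finite changes to sufficiently diverse prospects are ranked by expected total utility, up to tie-breaking (Theorem \ref{risk}).

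Section \ref{setup} fixes the framework and section \ref{results} states the results. Section \ref{limits} shows that their restrictions matter. Section \ref{related} compares them with earlier work. The longer proofs are in the appendix.

\section{Setup and Motivation}\label{setup}

\subsection{Notation and Basic Definitions}

Let $X$ be a countably infinite set of individuals. A \emph{world} is a function $w:X\to\mathbb R$, and $W_F$ is the set of worlds with finite range. A permutation $\pi$ of $X$ relabels worlds by $(\pi w)(\pi x)=w(x)$. It is \emph{finite} if it moves only finitely many people. A \emph{domain} $W$ is a set of worlds closed under relabeling. Unless we say otherwise, $W\subseteq W_F$.

A level in the range of $w$ is \emph{common} if infinitely many people occupy it, and \emph{rare} otherwise. We write $E(w)$ for the set of common levels and put $k(w)=|E(w)|-1$. The \emph{orbit} $O(w)$ is the set of relabelings of $w$. Two worlds share an orbit exactly when every level has the same number of occupants in both. Orbits are therefore large: $O(w)$ contains every world obtained by moving people among the common levels of $w$, provided these levels all stay common. Two worlds \emph{differ finitely} if they agree outside a finite set of people.

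For sets of people, $A\subseteq^*B$ means that $A\setminus B$ is finite. We write $A=^*B$ if this holds in both directions, and $A\subset^*B$ if it holds only in the direction shown. When $A=^*B$, let
\[
[A:B]=|A\setminus B|-|B\setminus A|,
\]
and note that $[A:C]=[A:B]+[B:C]$. We abbreviate $\{x: w(x)\ge t\}$ by $\{w\ge t\}$. Inequalities between worlds are pointwise.

A social welfare relation is a preorder $\succeq$ on $W$, with strict part $\succ$ and symmetric part $\sim$. Two worlds are \emph{tied} in a preorder if each is ranked weakly above the other.

\subsection{Strong Pareto and Permutation Invariance}

A preorder is \emph{admissible} if it satisfies the following axioms.
\begin{description}
\item[Axiom 1. Strong Pareto] If $w\ge v$ and $w\ne v$, then $w\succ v$.
\item[Axiom 2. Permutation Invariance] If $w\succeq v$, then $\pi w\succeq\pi v$ for every permutation $\pi$.
\end{description}
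We call any relation satisfying Axiom 2 \emph{invariant}. The following observation drives Askell's incompleteness argument, and we use it repeatedly.

\begin{fact}\label{torsion}
If $\succeq$ is an invariant preorder and $\pi$ has finite order, then $w\succ\pi w$ is impossible.
\end{fact}
\begin{proof}
It would give $w\succ\pi w\succ\pi^2w\succ\dots\succ w$.
\end{proof}

\subsection{Maximality and Decisiveness}

\begin{definition}
A relation $\succeq'$ \emph{weakly extends} $\succeq$ if it contains it, and \emph{extends} $\succeq$ if in addition $\succ'$ contains $\succ$. An admissible relation is \emph{maximal} if no other admissible relation weakly extends it. It is \emph{maximally decisive} if no other admissible relation extends it. The \emph{largest} member of a class of relations, if there is one, is the member that contains all the others.
\end{definition}

Maximality is Goodman and Lederman's notion, and it implies maximal decisiveness. By Zorn's lemma, every admissible relation has a maximally decisive extension and a maximal weak extension. Theorem \ref{main} will show that on our domains the two notions differ only over tie-breaking: a maximally decisive relation compares the same pairs as each of its maximal weak extensions.

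\section{Main Results}\label{results}

\subsection{Threshold Rules}

A \emph{threshold function} is a map $t:W\to\mathbb R$ that is constant on orbits. It may be a fixed poverty line, or a relative one such as the second lowest common level. Given threshold functions $t_1,t_2,\dots$, put $T_n(w)=\{w\ge t_n(w)\}$. Then $T_n(\pi w)=\pi T_n(w)$.

\begin{definition}[Threshold Rule]\label{rule}
Consider preorders $S_0\supseteq R_0\supseteq S_1\supseteq R_1\supseteq\cdots$, where $S_0$ ties all worlds and each later preorder agrees with its predecessor on every pair that the predecessor does not tie. Suppose that ties are treated as follows.
\begin{description}
\item[Ordering step] $R_n$ is invariant, and is complete on each tie class of $S_n$.
\item[Threshold step] If $w$ and $v$ are tied in $R_n$, then $w\,S_{n+1}\,v$ if and only if $T_{n+1}(w)\supseteq^*T_{n+1}(v)$.
\end{description}
The intersection of such a sequence is a \emph{threshold rule}.
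\end{definition}

So the first step that does not tie two worlds gives the final verdict on them. Every threshold rule is an invariant preorder.

For example, let $W=\{0,1\}^X$. Order worlds by the number of people at $1$, and, where that is infinite, by how few are at $0$. Next apply the threshold $t_1=1$. Settle the remaining ties by the sign of $[T_1(w):T_1(v)]$, and let later steps do nothing. The result is Goodman and Lederman's largest relation for two levels.

\begin{remark}\label{info}
An ordering step can use very little information. If $w$ and $v$ are tied in $S_n$, the verdict of $R_n$ depends only on the number of people at each level in each world and on the $n$ integers $[T_i(w):T_i(v)]$. This is proved after Lemma \ref{ties}.
\end{remark}

\subsection{The Classification}

\begin{theorem}\label{main}
Let $W\subseteq W_F$ be a domain and let $\succeq$ be admissible on $W$. The following are equivalent.
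\begin{enumerate}
\item[(i)] $\succeq$ is maximally decisive.
\item[(ii)] No admissible weak extension of $\succeq$ compares two worlds that $\succeq$ leaves incomparable.
\item[(iii)] $\succeq$ is a threshold rule.
\end{enumerate}
When these hold, the rule can be chosen so that for every $w$, with $k=k(w)$, the thresholds $t_1(w),\dots,t_k(w)$ list the common levels of $w$ other than the lowest, and $\succeq$ agrees with $R_k$ on every pair containing $w$.
\end{theorem}

In particular, every maximal relation is a threshold rule. The difficult implication is from (i) to (iii), since the axioms do not mention thresholds. We show that if every available line could be crossed downward by infinitely many people in some weak improvement, then these improvements could be spliced into a cycle violating Strong Pareto.

The theorem gives a counterpart, for Permutation Invariance, of Svensson's existence theorem. Say that $w$ and $v$ \emph{reverse two infinite groups} if there are infinite sets $A,B$ with $w(x)>w(y)$ and $v(x)<v(y)$ for all $x\in A$ and $y\in B$.

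\begin{corollary}\label{reversal}
A maximally decisive relation on $W\subseteq W_F$ compares any two worlds that do not reverse two infinite groups. Hence every admissible relation on $W$ has an admissible extension that compares all such pairs.
\end{corollary}

\subsection{Additivity Without Quasi-Independence}

Within an orbit, the ordering steps can be determined completely. Fix $b\in W$, with common levels $\ell_0<\dots<\ell_k$.

\begin{definition}[Test List]
A \emph{test list} for $b$ is a finite sequence of tests of two kinds.
\begin{itemize}
\item The \emph{threshold test} at $\ell_i$ ranks $w$ weakly above $v$ when $\{w\ge\ell_i\}\supseteq^*\{v\ge\ell_i\}$. It occurs exactly once for each $i=1,\dots,k$.
\item A \emph{sum test} ranks $w$ weakly above $v$ when $\sum_x[u(w(x))-u(v(x))]\ge0$. Here $u=\sum_{i=1}^k\lambda_i\mathbf 1_{[\ell_i,\infty)}$, with real coefficients, and $\lambda_i=0$ unless the threshold test at $\ell_i$ came earlier.
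\end{itemize}
The verdict of the list is that of the first test that does not tie, and is indifference if all tests tie. The list is \emph{positive} if, for each $i$, some sum test has $\lambda_i\ne0$ and the first such test has $\lambda_i>0$.
\end{definition}

Whenever a sum test is reached, its sum has only finitely many nonzero terms.

\begin{theorem}\label{lists}
Let $b\in W\subseteq W_F$. The restrictions to $O(b)$ of the maximally decisive relations on $W$ are exactly the relations given by positive test lists.
\end{theorem}

Worlds that differ finitely tie in every threshold test, so within an orbit they are ranked by utility sums alone. The reason is simple. Moving finitely many people among common levels produces a relabeling of the original world. By Permutation Invariance, the value of a second such change cannot depend on whether the first has been made.

\begin{corollary}\label{factorial}
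Let $b\in W\subseteq W_F$ have common levels $\ell_0<\dots<\ell_k$, with $k\ge1$.
\begin{enumerate}
\item[(a)] For every admissible $\succeq$ there is an $i\ge1$ such that, whenever $w,v\in O(b)$ and $w\succeq v$, only finitely many people have $w(x)<\ell_i\le v(x)$.
\item[(b)] Let $u:\mathbb R\to\mathbb R$ be strictly increasing. Exactly $k!$ of the relations on $O(b)$ in Theorem \ref{lists} rank finitely differing worlds by the sign of $\sum_x[u(w(x))-u(v(x))]$. They apply the $k$ threshold tests in some order, and then this sum.
\end{enumerate}
\end{corollary}

With two levels, (b) gives a single relation. With more, a choice of priorities appears. The Sum Preorder is what remains if we decline to make that choice. On $W_F$ it is given by: $w\succeq_{SP}v$ if and only if finitely many people have $w(x)<v(x)$ and $\sum_x[w(x)-v(x)]\in[0,\infty]$.

\begin{proposition}\label{sum}
On $W_F$, the Sum Preorder is the intersection of the maximally decisive relations that rank finitely differing worlds by total welfare.
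\end{proposition}

\subsection{A Largest Egalitarian Relation}

An egalitarian has a reason to give priority to the lowest threshold. Let $u:\mathbb R\to\mathbb R$ be strictly increasing and concave, and consider two further axioms.
\begin{description}
\item[Axiom 3. Finite Sums] If $w$ and $v$ differ finitely and $\sum_x[u(w(x))-u(v(x))]\ge0$, then $w\succeq v$.
\item[Axiom 4. Transfers] Suppose $w$ and $v$ agree outside a finite or infinite family of disjoint pairs $(x,y)$, in each of which $v(x)<w(x)\le w(y)<v(y)$ and $w(x)+w(y)=v(x)+v(y)$. Then $w\succeq v$.
\end{description}
Say that $a\in\mathbb R$ \emph{separates} $w$ and $v$ if $\{w>a\}\ne^*\{v>a\}$. For finite-valued worlds, the separating numbers form a finite union of intervals $[c,d)$. So either there is a least one, or the worlds differ finitely.

\begin{definition}[Priority Preorder]
If $w$ and $v$ differ finitely, $w\succeq_uv$ means that $\sum_x[u(w(x))-u(v(x))]\ge0$. Otherwise it means that $\{w>a\}\supset^*\{v>a\}$, where $a$ is the least number separating them.
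\end{definition}

\begin{theorem}\label{egal}
Let $W=W_F$, and let $u$ be strictly increasing and concave. Then $\succeq_u$ is the only preorder satisfying Axioms 1--4. In particular it is the largest such preorder, and it is maximal among all admissible relations.
\end{theorem}

\subsection{Uncertainty}

Goodman and Lederman motivate Quasi-Independence by an independence axiom for lotteries and an ex ante indifference axiom, following Harsanyi (1955). For finite changes in a diverse population, the expected utility form can be obtained from neither.

Let $\Omega$ be a finite nonempty set of states and $L\subset\mathbb R$ a finite set of at least two levels. A \emph{prospect} is a function $f:X\to L^\Omega$. It yields a world $f_\omega$ in each state, and worlds are identified with prospects that do not depend on the state. Call $f$ \emph{diverse} if it takes every value in $L^\Omega$ infinitely often. This holds almost surely if the values $f(x)$ are drawn independently from one distribution with full support.

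Axioms 1 and 2 apply to prospects as written, with $\ge$ taken person by person and state by state, and with the same permutation used in all states. We add:
\begin{description}
\item[Dominance] If $f_\omega\succeq g_\omega$ for every $\omega$, then $f\succeq g$.
\item[Finite Completeness] Prospects that differ finitely are comparable.
\end{description}

\begin{theorem}\label{risk}
Suppose a preorder on prospects satisfies Axioms 1 and 2, Dominance and Finite Completeness. Then there are a probability $p$ on $\Omega$ and a nonconstant, nondecreasing $u:L\to\mathbb R$ such that, for all diverse $f,g$ that differ finitely,
\[
\sum_{\omega}p(\omega)\sum_x\big[u(f_\omega(x))-u(g_\omega(x))\big]>0\quad\Longrightarrow\quad f\succ g.
\]
\end{theorem}

The axioms are consistent: apply the Sum Preorder to expected welfare under a probability with full support. In a finite population they would allow any strictly increasing function of the statewise values of any symmetric, strictly increasing welfare function. That includes ambiguity-averse versions of the generalized Gini criteria.

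\section{Limitations of the Main Results}\label{limits}

\subsection{Rare Levels}

Additivity need not hold across orbits. This is why Definition \ref{rule} must leave room for general complete orderings.

\begin{proposition}
Let $Q$ be any complete, anonymous, strictly increasing preorder on $(0,\infty)^m$. Some maximally decisive relation on $W_F$ uses $Q$ to rank the worlds in which exactly $m$ people have positive welfare and everyone else has $0$.
\end{proposition}
\begin{proof}
These worlds form a domain on which $Q$ induces a complete admissible relation. Apply Lemma \ref{subdomain} of the appendix.
\end{proof}

\subsection{Worlds Beyond $W_F$}

\begin{proposition}
On $\mathbb R^X$, some maximal relations are not threshold rules.
\end{proposition}
\begin{proof}
Rank $w$ weakly above $v$ if $w\ge v$, or if $w-v$ is bounded below and unbounded above. This relation is admissible. Suppose a maximal weak extension $\succeq$ of it were a threshold rule. The integer-valued worlds in which every integer is common form an orbit, on which $t_1$ has a constant value $t$. They are all tied in $R_0$ by Lemma \ref{ties}, whose proof does not use finite range. Choose $w,v$ in this orbit so that $w-v$ is bounded below and unbounded above, and infinitely many people have $v(x)=\lceil t\rceil=w(x)+1$. Then $w\succeq v$, but $w\,S_1\,v$ fails.
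\end{proof}

\section{Related Work}\label{related}

\subsection{Comparison to Goodman and Lederman}

The framework and the focus on maximality are due to Goodman and Lederman (2024). With Axioms 1 and 2 alone, they settle the case of two levels. Theorem \ref{main} treats all finite-valued worlds, and Proposition \ref{sum} recovers their preorder without Quasi-Independence.

Corollary \ref{factorial}(a) also corrects their Proposition 3, which asserts that a certain relation on $\{0,1,2\}^X$ is admissible. That relation weakly favors every change in which all gains have size $2$ and all losses have size $1$. No admissible relation does this, since infinitely many such losses can be placed across either threshold. Their conclusion that Quasi-Independence cannot be dropped is nevertheless right. The relations used in our proof of Proposition \ref{sum} are admissible and properly extend the Sum Preorder.

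\subsection{Comparison to Other Characterizations}

Basu and Mitra (2007) and Asheim, d'Aspremont and Banerjee (2010) characterize invariant criteria as the smallest relations satisfying certain axioms, and Lauwers and Vallentyne (2004) study the Sum Preorder. These works concern particular criteria, selected by further axioms. Asheim, Kamaga and Zuber (2022) ask the complementary question of how much of the Pareto principle survives indifference to all permutations. Lexicographic counts at thresholds have been used to construct criteria with weaker Pareto properties, recently by Dubey, Laguzzi and Ruscitti (2026). Principles allowing infinitely many transfers are studied by Dubey and Laguzzi (2020).

Two ideas in our proofs are borrowed. The exchange of two infinite groups is Askell's (2018). Lemma \ref{pruss}, on abelian groups, is due to Pruss (2014), who also observes that an invariant complete preorder is indifferent to products of permutations of finite order.

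\subsection{Comparison to Other Arguments for Additivity}

Pivato (2014) derives additive representations in ordered groups for infinite populations from a separability axiom. Mongin and Pivato (2015) derive expected sums from monotonicity across both people and states. McCarthy, Mikkola and Thomas (2019) extend Harsanyi's theorem to infinite populations using strong independence. In Theorems \ref{lists} and \ref{risk}, separability across people is derived from Permutation Invariance. Closest in spirit are Tarsney and Thomas (2020), who show that several families of non-additive criteria converge to additive ones as a finite background population grows. Our results assume no functional form, and the utilities do not depend on the relative frequencies of the common levels.

\section{Conclusion}

On finite-valued worlds, Strong Pareto and Permutation Invariance fix the form of every maximally decisive relation. Such a relation alternates complete orderings with threshold tests, and within each orbit those orderings are lists of sums. The Sum Preorder and the Priority Preorder are two responses to the remaining choice of which threshold comes first.

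Two problems remain open. One is to find the right generalization of a threshold step for worlds with infinite range. The other is to classify maximally decisive relations when individual outcomes are only partially ordered, as they are under uncertainty or when people may fail to exist.

\appendix
\section{Proofs}

\subsection{Three Lemmas}

Suppose threshold functions $t_1,\dots,t_n$ are given. The sets $T_1(w),\dots,T_n(w)$ are nested. For $0\le j\le n$, the $j$th \emph{cell} of $w$ is the set of people who belong to exactly $j$ of them. Let $H_n(w)$ be the set of permutations $h$ such that
\[
hT_i(w)=^*T_i(w)\quad\text{and}\quad[hT_i(w):T_i(w)]=0\qquad(1\le i\le n).
\]
For any set $T$, the map $\pi\mapsto[\pi T:T]$ is a homomorphism on the group of permutations with $\pi T=^*T$, and it is unchanged by finite alterations of $T$. Both claims follow from the additivity of $[\,\cdot:\cdot\,]$ and its invariance under permutations. So $H_n(w)$ is a group, and it is the same for any two worlds tied in $S_n$. It contains every permutation that fixes $w$, and $H_n(\pi w)=\pi H_n(w)\pi^{-1}$.

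\begin{lemma}\label{ties}
Suppose the sequence of Definition \ref{rule} has been defined as far as $S_n$, and let $h\in H_n(w)$.
\begin{enumerate}
\item[(a)] $h=\sigma h'$, where $\sigma$ is finite and $h'$ maps each cell of $w$ onto itself.
\item[(b)] $hw$ and $w$ are tied in $S_n$, and also in $R_n$ if that has been defined.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Each cell $B$ is the difference of two nested sets among $X$, $\emptyset$ and the $T_i(w)$. Hence $hB=^*B$ and $[hB:B]=0$. Let $Z$ be the finite set on which the partitions $(B)$ and $(hB)$ disagree. Then $|B\cap Z|=|hB\cap Z|$ for each cell, so some permutation $\sigma$ supported on $Z$ has $\sigma B=hB$ for all cells. Put $h'=\sigma^{-1}h$.

(b) First let $\iota$ be an involution with $\iota T_i(w)=^*T_i(w)$ for all $i\le n$. No threshold step so far breaks the tie between $w$ and $\iota w$. No ordering step does either, by completeness and Fact \ref{torsion}. By transitivity, the same holds for products of such involutions. Now $\sigma$ is a product of transpositions. And $h'$ is a product of two involutions that preserve each of its cycles, and hence each cell: identify a cycle with $\mathbb Z$ or $\mathbb Z/m$, and use $i\mapsto-i$ and $i\mapsto1-i$.
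\end{proof}

To prove Remark \ref{info}, take two $S_n$-tied pairs with the same data. After relabeling one of them, they have the form $(w,v)$ and $(hw,v)$. Equality of the $n$ integers gives $h\in H_n(w)$, and (b) applies.

For finite-valued worlds, define
\[
\Gamma(w,v)=\{(a,c): w(x)=a\text{ and }v(x)=c\text{ for infinitely many }x\}.
\]
All but finitely many people have $(w(x),v(x))\in\Gamma(w,v)$. Every member of $E(w)$ occurs as a first coordinate, and every member of $E(v)$ as a second. We compose relations from left to right.

\begin{lemma}[Splicing]\label{splice}
For $w,v,z\in W_F$ there is a permutation $\rho$ with $\rho v=v$ and $\Gamma(w,\rho z)\supseteq\Gamma(w,v)\,\Gamma(v,z)$.
\end{lemma}
\begin{proof}
Fix $c\in E(v)$ and let $Y=v^{-1}(c)$. For each $(a,d)$ with $(a,c)\in\Gamma(w,v)$ and $(c,d)\in\Gamma(v,z)$, choose infinite sets $A_{ad}\subseteq Y\cap w^{-1}(a)$ and $B_{ad}\subseteq Y\cap z^{-1}(d)$. Do this so that each of the two families is pairwise disjoint and omits infinitely many members of $Y$. Let $\rho$ permute $Y$, carrying each $B_{ad}$ onto $A_{ad}$. Do the same for every $c\in E(v)$, and fix everyone else.
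\end{proof}

\begin{lemma}[Pruss 2014]\label{pruss}
If an abelian group acts on a set and preserves a preorder, then it preserves some complete extension of that preorder.
\end{lemma}
\begin{proof}
By Zorn's lemma, take a preserved extension $Q$ that has no proper preserved extension. Suppose $x$ and $y$ are incomparable in $Q$. Add the pairs $(ax,ay)$, for all $a$ in the group, and take the transitive closure. The result cannot extend $Q$, so there is a cycle containing a new pair and a strict comparison of $Q$. Thus there are $a_1,\dots,a_r$ with $a_iy\,Q\,a_{i+1}x$ for all $i$ modulo $r$, at least once strictly. Setting $b_i=a_i^{-1}a_{i+1}$, we have $y\,Q\,b_ix$ and $b_1\cdots b_r=1$.

Symmetrically, there are $c_1,\dots,c_s$ with $x\,Q\,c_jy$ and $c_1\cdots c_s=1$. Hence $y\,Q\,b_ic_jy$ for all $i,j$, at least once strictly. Chaining translates of these $rs$ comparisons ranks $y$ strictly above $(\prod_{i,j}b_ic_j)y=y$, which is absurd.
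\end{proof}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{reversal}}

A proper extension must compare a new pair, so (ii) implies (i).

\emph{(iii) implies (ii).} Let $w$ and $v$ be incomparable. Ordering steps never create incomparability. So for some $n$ the two worlds are tied in $R_n$ and, writing $T=T_{n+1}$, both $T(w)\setminus T(v)$ and $T(v)\setminus T(w)$ are infinite. Remove from these two sets the finitely many people on whom $T_i(w)$ and $T_i(v)$ disagree for some $i\le n$. Call the results $A$ and $B$.

For $x\in A$ and $y\in B$ we have $w(x)>w(y)$ and $v(x)<v(y)$. Given the theorem, this proves Corollary \ref{reversal}. It also shows that, for $i\le n$, $y\in T_i(w)$ implies $x\in T_i(w)$, and $x\in T_i(v)$ implies $y\in T_i(v)$. So $A\cup B$ lies within one cell of $w$.

Let $\iota$ be an involution that exchanges $A$ with a set $B'\subset B$, where $B\setminus B'$ is infinite, and fixes everyone else. Put $z=\iota w$. Then $T(z)\subset^*T(v)$. The world $z$ takes some value $a$ infinitely often on $B'$, and some value $c<a$ infinitely often on $B\setminus B'$. Obtain $z'$ from $z$ by raising one member of $B\setminus B'$ from $c$ to $a$. Then $z'$ is a relabeling of $z$ by a permutation supported on $B$, and $T(z')=^*T(z)$.

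By Lemma \ref{ties}, $z$ and $z'$ are tied with $w$, and hence with $v$, in $R_n$. So $v\succ z$ and $v\succ z'$. Applying $\iota$ to the first comparison gives $\iota v\succ w$. If an admissible weak extension had $w\succeq'v$, then
\[
z=\iota w\succeq'\iota v\succeq'w\succeq'v\succeq'z',
\]
contrary to Strong Pareto. The case $v\succeq'w$ is symmetric.

\medskip
It remains to show that (i) implies (iii), with the stated normal form. Let $\succeq$ be maximally decisive. There are five steps.

\subsubsection{First Step: Two Consequences of Decisiveness}

\begin{lemma}\label{absorb}
(a) If $R$ is an invariant preorder containing $\succeq$, and $R$ ranks $w$ strictly above $v$, then $w\succ v$. (b) If $\sigma$ is finite, then $\sigma w\sim w$.
\end{lemma}
\begin{proof}
Any invariant preorder that extends $\succeq$ is admissible, and so equals $\succeq$.

For (a), the union of $\succeq$ and the strict part of $R$ is invariant. It is transitive and extends $\succeq$ because $R$ contains $\succeq$.

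For (b), let $w\succeq'v$ mean that $w\succeq\sigma v$ for some finite $\sigma$. The finite permutations form a normal subgroup, so this is an invariant preorder. It extends $\succeq$, since $w\succ v\succeq\sigma w$ would contradict Fact \ref{torsion}.
\end{proof}

We now build the rule by recursion, starting from $S_0$. Suppose it has been built as far as $S_n$, with these properties:
\begin{itemize}
\item $S_n$ contains $\succeq$.
\item For each $w$, the numbers $t_i(w)$ with $i\le\min(n,k(w))$ are distinct members of $E(w)\setminus\{\min E(w)\}$.
\item If $k(w)<i\le n$, then $t_i(w)=\min w$, so that $T_i(w)=X$.
\end{itemize}
The next three steps construct $R_n$ and $t_{n+1}$, preserving these properties.

\subsubsection{Second Step: The Ordering}

Write $w\,D\,v$ if $w$ and $v$ are tied in $S_n$ and $w\succeq hv$ for some $h\in H_n(v)$. By the properties of $H_n$ noted above, $D$ is an invariant preorder.

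Let $K$ be a tie class of $S_n$, let $w\in K$, and let $N$ be the group of permutations that map $K$ onto itself. The map
\begin{equation}\label{index}
\phi:N\to\mathbb Z^n,\qquad\phi(\pi)=\big([\pi T_i(w):T_i(w)]\big)_{i\le n},
\end{equation}
is a homomorphism. By Lemma \ref{ties}(b), $H_n(w)\subseteq N$, so the kernel is $H_n(w)$. This kernel fixes every tie class of $D$ in $K$. Thus the abelian group $N/H_n(w)$ acts on these classes, and Lemma \ref{pruss} gives an $N$-invariant complete extension of $D$ on $K$.

Choose such an extension for one $K$ in each orbit of tie classes, and transport it to the others by permutations. This is well defined by $N$-invariance, and it gives an ordering step $R_n$ containing $\succeq$.

Write $w\to v$ if $w\succeq v$ and the two worlds are tied in $R_n$. This too is an invariant preorder. If $w\to v$ then $w\,D\,v$. Since $R_n$ preserves the strict comparisons of $D$, also $v\,D\,w$. Hence
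\begin{equation}\label{return}
w\to v\quad\Longrightarrow\quad v\to hw\ \text{ for some }h\in H_n(w).
\end{equation}
Write $w\approx v$ if $w\to\pi v$ for some permutation $\pi$. By \eqref{return} this is an equivalence relation. Its classes are unions of orbits.

Call $w$ \emph{finished} if $k(w)\le n$. If $w$ is unfinished, its thresholds divide $E(w)$ into $n+1$ nonempty intervals, one for each cell. We call these \emph{bands}. At least one band has two or more members. Let $\Delta_w$ be the set of pairs $(a,c)$ in the same band with $a\ge c$. We can lower people within bands to obtain a world $w'\le w$ with $\Gamma(w,w')=\Delta_w$. It is a rearrangement of $w$ within each cell. So for unfinished $w$,
\begin{equation}\label{lower}
w\to w',\qquad w\succ w',\qquad w'=hw\ \text{ for some }h\in H_n(w).
\end{equation}

\begin{lemma}\label{finished}
If $w\to v$ and either world is finished, then both are finished and $w\sim v$.
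\end{lemma}
\begin{proof}
A finished world $z$ is constant on each cell outside a finite set. So for $h\in H_n(z)$, Lemma \ref{ties}(a) shows that $hz$ is a finite permutation of $z$, and $hz\sim z$ by Lemma \ref{absorb}(b). By \eqref{lower}, this property characterizes finished worlds.

By \eqref{return}, $w\succeq v\succeq hw\succeq hv$ for some $h\in H_n(w)$. Either $hw\sim w$ or $hv\sim v$, and in both cases $w\sim v$ follows. Then $gw\sim gv$ for all $g\in H_n(w)$, so the characterizing property passes from one world to the other.
\end{proof}

Each class of $\approx$ therefore consists entirely of finished worlds or entirely of unfinished ones. For finished $w$, put $t_{n+1}(w)=\min w$.

\subsubsection{Third Step: A Threshold for One World}

If $w\to v$ and both are unfinished, their $j$th cells agree up to a finite set. So $\Gamma(w,v)$ pairs the $j$th band of $w$ only with the $j$th band of $v$. We use this throughout this step and the next.

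\begin{lemma}[Threshold Lemma]\label{threshold}
If $b$ is unfinished, there is a $t\in E(b)$, not the lowest member of its band, such that
\[
b\to\pi b\quad\Longrightarrow\quad\{b\ge t\}\supseteq^*\{\pi b\ge t\}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the family of relations on $E(b)$ that are contained in $\Gamma(b,\pi b)$ for some $\pi$ with $b\to\pi b$. By \eqref{lower} it contains $\Delta=\Delta_b$. It is closed under composition. Indeed, suppose $b\to\pi b$ and $b\to\pi'b$. Lemma \ref{splice}, applied to $b$, $\pi b$ and $\pi\pi'b$, gives a $\rho$ with
\[
b\to\pi b=\rho\pi b\to\rho\pi\pi'b,\qquad
\Gamma(b,\rho\pi\pi'b)\supseteq\Gamma(b,\pi b)\,\Gamma(b,\pi'b).
\]

Suppose the lemma fails. Then for each $t\in E(b)$ that is not lowest in its band, there is a $\pi_t$ with $b\to\pi_tb$ such that $\Gamma_t=\Gamma(b,\pi_tb)$ contains a pair $(a,c)$ with $a<t\le c$. Both $a$ and $c$ lie in the band of $t$. Hence $\Delta\Gamma_t\Delta$ contains $(t^-,t)$, where $t^-$ is the predecessor of $t$ in $E(b)$.

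For every band $I$, the relation $\Delta\Gamma_t\Delta$ also contains $(\min I,\min I)$ and $(\max I,\max I)$. The first holds because $\Gamma_t$ leads from $\min I$ to some member of $I$, from which $\Delta$ leads back down. The second holds because $\Gamma_t$ leads to $\max I$ from some member of $I$, which $\Delta$ reaches from $\max I$.

Compose the relations $\Delta\Gamma_t\Delta$ in increasing order of $t$, and then compose once more with $\Delta$. In each band we can wait at the bottom, climb one level at a time, wait at the top, and finally descend to any level. We obtain a world $v\in O(b)$ with $b\to v$ and
\[
\{\min I\}\times I\subseteq\Gamma(b,v)\quad\text{for every band }I.
\]
By \eqref{return}, $v\to hb$ for some $h\in H_n(b)$. Splice again, using a $\rho$ that fixes $v$ and therefore belongs to $H_n(v)=H_n(b)$. For $z=\rho hb$ we get $b\succeq z$ and $(\min I,\max I)\in\Gamma(b,z)$ for every band $I$.

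By Lemma \ref{absorb}(b), these two facts survive any finite permutation of $z$. Since $\rho h\in H_n(b)$, Lemma \ref{ties}(a) lets us assume that $z$ is a rearrangement of $b$ within each cell. After a further finite permutation within cells, each rare level has the same occupants in $z$ as in $b$.

For each band $I$ with at least two members, let $Y_I=b^{-1}(I)=z^{-1}(I)$. Let $U_I\subseteq Y_I$ be the infinite set on which $b=\min I$ and $z=\max I$. Take an involution $\iota$ that exchanges each $Y_I\setminus U_I$ with a proper subset of $U_I$ and fixes everyone else. Then $z\ge\iota b$: on $U_I$ we have $z=\max I$, on $Y_I\setminus U_I$ we have $\iota b=\min I$, and elsewhere the two worlds agree. The inequality is strict at the fixed points in $U_I$. So $b\succeq z\succ\iota b$, contradicting Fact \ref{torsion}.
\end{proof}

\subsubsection{Fourth Step: Compatible Thresholds for All Worlds}

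In each unfinished class of $\approx$, choose a world $b$ and a level $t$ as in Lemma \ref{threshold}. Say that $t$ lies in the $j$th band of $b$. For $w\approx b$, define
\[
J(w)=\{a:(a,c)\in\Gamma(w,\pi b)\text{ for some }c\ge t\text{ and some }\pi\text{ with }w\to\pi b\}.
\]
This subset of $E(w)$ depends only on the orbit of $w$. By splicing,
\begin{equation}\label{back}
w\to v,\quad(a,a')\in\Gamma(w,v),\quad a'\in J(v)\quad\Longrightarrow\quad a\in J(w).
\end{equation}

There is at least one $\pi$ with $w\to\pi b$, and every such comparison pairs corresponding bands. So $J(w)$ contains all bands of $w$ above the $j$th, meets the $j$th, and misses those below it. Applying \eqref{back} to the comparison in \eqref{lower} shows that $J(w)$ is closed upward within each band. It is therefore closed upward in $E(w)$.

Moreover, $J(w)$ does not contain the whole $j$th band. To see this, choose $\pi$ with $\pi b\to w$, and let $a<t$ be the lowest level in the $j$th band of $b$. Some $a'$ in the $j$th band of $w$ has $(a,a')\in\Gamma(\pi b,w)$. If $a'\in J(w)$, then $a\in J(b)$ by \eqref{back}, contrary to the choice of $t$.

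Put $t_{n+1}(w)=\min J(w)$. This is a common level that is not lowest in its band, so it differs from $\min E(w)$ and from $t_1(w),\dots,t_n(w)$. By \eqref{back} and upward closure, $w\to v$ implies $T_{n+1}(w)\supseteq^*T_{n+1}(v)$. For finished worlds the same implication is trivial. Hence $S_{n+1}$ contains $\succeq$, and the recursion continues.

\subsubsection{Fifth Step: Termination}

Fix $n$. A tie class of $R_n$ cannot contain both a finished world $w$ and an unfinished world $v$. Otherwise $T_{n+1}(w)=X\supset^*T_{n+1}(v)$, so $w\succ v$ by Lemma \ref{absorb}(a), contrary to Lemma \ref{finished}.

Let $\succeq'$ be obtained from $\succeq$ by adding all pairs of finished worlds that are tied in $R_n$. It is invariant and contained in $R_n$. To check transitivity, suppose $w\succeq'v\succeq'z$. If either comparison is strict in $R_n$, then $w\succ z$ by Lemma \ref{absorb}(a). If not, the three worlds lie in one tie class. Either all are finished, or both comparisons already belong to $\succeq$. In each case $w\succeq'z$.

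By Lemma \ref{finished}, no added pair reverses a strict comparison. So $\succeq'$ extends $\succeq$, and therefore equals it.

Now take any $w$ and let $n=k(w)$, so that $w$ is finished. Every world tied with $w$ in $R_n$ is indifferent to $w$. Every strict comparison of $R_n$ holds in $\succeq$, and $R_n$ contains $\succeq$. So the two relations agree on all pairs containing $w$. It follows that $\succeq$ is the intersection of the $R_n$, in the stated normal form.\qed

\subsection{Proof of Theorem \ref{lists} and Corollary \ref{factorial}}

We use the finitely generated case of Hahn's embedding theorem (see Fuchs 1963): \emph{a complete, translation-invariant preorder on a finitely generated abelian group is the lexicographic combination of finitely many homomorphisms into $\mathbb R$.}

\begin{lemma}\label{subdomain}
If $W_0\subseteq W$ are domains, every maximally decisive relation $\succeq_0$ on $W_0$ is the restriction of one on $W$.
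\end{lemma}
\begin{proof}
Let $w\succeq_1v$ if $w\ge v$, or if $w\ge w'\succeq_0v'\ge v$ for some $w',v'\in W_0$. Since $\succeq_0$ is admissible, this is an invariant preorder whose restriction to $W_0$ is $\succeq_0$. It satisfies Strong Pareto: if $w$ strictly Pareto dominates $v$ and $v\ge w'\succeq_0v'\ge w$, then $v'$ strictly Pareto dominates $w'$, which is impossible. Take a maximally decisive extension of $\succeq_1$. Its restriction to $W_0$ extends $\succeq_0$, and so equals it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lists}]
Take a maximally decisive relation in the normal form of Theorem \ref{main}. On $O(b)$ it equals $R_k$, and the first $k$ threshold steps are the threshold tests at $\ell_1,\dots,\ell_k$ in some order.

Consider the ordering step $R_n$. Define $N$ and $\phi$ as in \eqref{index}, for the $S_n$-class of $b$. By Lemma \ref{ties}, whether $\pi b\,R_n\,b$ holds, for $\pi\in N$, depends only on $\phi(\pi)$. Let $P$ be the set of values for which it holds. Invariance and transitivity give $P+P\subseteq P$, and completeness gives $P\cup-P=\phi(N)$. By Hahn's theorem, $P$ is described lexicographically by finitely many homomorphisms $\phi(N)\to\mathbb R$. Each extends to a linear form on $\mathbb Z^n$.

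Any $S_n$-tied pair in $O(b)$ can be written $(w,v)=(\tau\pi b,\tau b)$ with $\pi\in N$. Then $\phi(\pi)$ has coordinates $[T_i(w):T_i(v)]$, and
\[
\sum_{i\le n}\mu_i\,[T_i(w):T_i(v)]=\sum_x[u(w(x))-u(v(x))],\qquad u=\sum_{i\le n}\mu_i\mathbf 1_{[t_i(b),\infty)}.
\]
So the step is a finite sequence of permitted sum tests. Raising one person from $\ell_{i-1}$ to $\ell_i$ ties every threshold test and gives the value $\lambda_i$ in each sum test. Strong Pareto therefore makes the list positive.

Conversely, a positive test list defines a threshold rule on the domain $O(b)$. By Theorem \ref{main} and Lemma \ref{subdomain}, it suffices to check Strong Pareto. Let $w\ge v$ be distinct members of $O(b)$. Each threshold test favors $w$ or ties.

We claim that, as long as all tests have tied, $\{w\ge\ell_i\}=\{v\ge\ell_i\}$ for every $i$ that has received a nonzero coefficient. Given this, only coefficients appearing for the first time contribute to the next sum test. They are positive, and they multiply the nonnegative numbers $[\{w\ge\ell_i\}:\{v\ge\ell_i\}]$. So that test either favors $w$, or ties and preserves the claim.

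If every test tied, $w$ and $v$ would have the same cells, each containing one common level. They have the same number of people at each rare level, so $w$ would be a finite permutation of $v$. This is incompatible with $w\ge v$ and $w\ne v$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{factorial}]
(a) Pass to a maximally decisive extension, and take the first threshold test in its list. Any sum test before it is identically zero.

(b) By moving finitely many people between adjacent common levels, we can realize any vector of $k$ net crossing numbers. Suppose a sum test decided some pair before the last threshold test. Choose a finitely differing pair with the same crossing numbers at the thresholds already tested, and a very large crossing number of the opposing sign at the last threshold. The list gives the same verdict as before, while the sum of $u$ gives the opposite one. So all threshold tests in effect come first. Pairs that tie in all of them differ finitely, and are ranked by $u$.

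Each of these $k!$ rules is a positive test list, because rare levels cancel from sums within an orbit. Two different orders disagree about which of some two thresholds comes first. They give opposite verdicts when infinitely many people rise across one of these, infinitely many fall across the other, and no other threshold is crossed.
\end{proof}

\subsection{Proof of Proposition \ref{sum}}

Suppose $w\succeq_{SP}v$. Change $v$ to agree with $w$ on a finite set that contains all the losers and enough gainers to make the total change nonnegative. The resulting world $z$ satisfies $w\succeq z\succeq v$ in each relation under consideration.

Suppose instead that $w\not\succeq_{SP}v$. If the worlds differ finitely, each of these relations has $v\succ w$. (There is at least one, since we can extend $\succeq_{SP}$.) Otherwise infinitely many people lose, so $B=\{x:v(x)\ge t>w(x)\}$ is infinite for some $t$. Consider the relation that applies the threshold test at $t$ and settles its ties by $\succeq_{SP}$. It is admissible and ranks finitely differing worlds by total welfare, and so does any maximally decisive extension $\succeq$ of it. Let $\iota$ exchange $\{x:w(x)\ge t>v(x)\}$ with a subset of $B$ whose complement in $B$ is infinite. Then $v\succ\iota w$, so $w\succeq v$ would contradict Fact \ref{torsion}.\qed

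\subsection{Proof of Theorem \ref{egal}}

\emph{The axioms hold.} The relation $\succeq_u$ applies the preorders $\{w>a\}\supseteq^*\{v>a\}$ in increasing order of $a$, and then the sum. For each pair, either all these tests tie or there is a first that does not. Given two consecutive weak comparisons, the earlier of their deciding tests, if any, decides the composite comparison in the same direction. So $\succeq_u$ is a preorder. Axioms 1--3 are immediate.

For finitely many transfers, Axiom 4 follows from concavity. For infinitely many, let $a$ be the lowest level at which infinitely many recipients start. Infinitely many people rise above $a$, and all but finitely many donors stay above $a$. So $a$ is the least separating number, and it favors the transfers.

\emph{Uniqueness.} Let $\succeq$ satisfy Axioms 1--4. Axiom 3 shows that $w\sim_uv$ implies $w\sim v$. We next show that $w\succ_uv$ implies $w\succ v$. If the worlds differ finitely, lower one person's welfare in $w$ slightly, and use the continuity of $u$ together with Axioms 1 and 3.

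Otherwise let $a$ be the least separating number. There is a $c>a$ for which $A=\{x:w(x)=c,\ v(x)=a\}$ is infinite. Let $Y$ be the set of people with $a<w(y)<v(y)$. Only finitely many others have $w(y)<v(y)$. Since the worlds are finite-valued, there is a positive integer $m$ such that
\[
a+\frac{v(y)-w(y)}m\le\min\{c,w(y)\}\quad\text{for all }y\in Y.
\]
Start from $v$. In each of $m$ rounds, let every $y\in Y$ transfer $(v(y)-w(y))/m$ to a separate, previously unused member of $A$. Leave infinitely many members of $A$ unused. Each round produces a finite-valued world, and is a weak improvement by Axiom 4.

Now lower the finitely many other losers to their levels in $w$. At the same time, raise finitely many unused members of $A$ to $c$, enough to make this a weak improvement by Axiom 3. The resulting world is strictly Pareto dominated by $w$. Hence $w\succ v$.

Finally, suppose $w$ and $v$ are incomparable in $\succeq_u$, with least separating number $a$. Then $A=\{x:w(x)>a=v(x)\}$ and $B=\{x:v(x)>a=w(x)\}$ are infinite, and only finitely many other people cross $a$. Let $\iota$ exchange $A$ with a subset of $B$ whose complement in $B$ is infinite. No number below $a$ separates $v$ and $\iota w$, and $\{v>a\}\supset^*\{\iota w>a\}$. So $v\succ_u\iota w$, and hence $v\succ\iota w$. By Fact \ref{torsion}, $w\not\succeq v$. Symmetrically, $v\not\succeq w$.

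Thus $\succeq$ equals $\succeq_u$. Maximality follows because weak extensions inherit Axioms 3 and 4.\qed

\subsection{Proof of Theorem \ref{risk}}

Finite Completeness and the argument of Fact \ref{torsion} give indifference to finite permutations. Let $Z$ be the group of integer vectors indexed by $L^\Omega$ whose coordinates sum to zero. For diverse $f,g$ that differ finitely, let $d(f,g)\in Z$ record the net change, from $g$ to $f$, in the number of people with each value.

The ranking of $f$ and $g$ depends only on $d(f,g)$. Indeed, suppose $d(f',g')=d(f,g)$. Diversity gives $g'=\pi g$ for some $\pi$. Then $d(f',\pi f)=0$, so $f'$ is a finite permutation of $\pi f$.

Every member of $Z$ can be realized starting from any diverse prospect, and $d$ adds over successive changes. So we obtain a complete, translation-invariant preorder on $Z$, which is nontrivial by Strong Pareto. By Hahn's theorem there is a nonzero homomorphism $\Phi:Z\to\mathbb R$ such that $\Phi(d)>0$ implies $d\succ0$. Equivalently, $d\succeq0$ implies $\Phi(d)\ge0$.

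The same argument applies to worlds in $L^X$ in which every level of $L$ is common. It gives a preorder on the group $Z_0$ of zero-sum integer vectors indexed by $L$, and a nonzero homomorphism $\Psi$ with the same property. Write $\Psi(c)=\sum_\ell c_\ell u(\ell)$. Then $u$ is nonconstant, and it is nondecreasing by Strong Pareto.

Let $m_\omega:Z\to Z_0$ give the net change in state $\omega$. The map $(m_\omega)_\omega:Z\to Z_0^\Omega$ is onto, since one person's level can be changed in just one state. If all $m_\omega(d)$ vanish, the two prospects yield finite permutations of each other in every state. Dominance then gives $d\sim0$, so $\Phi(d)=0$. Therefore
\[
\Phi=\sum_\omega\Phi_\omega\circ m_\omega
\]
for some homomorphisms $\Phi_\omega:Z_0\to\mathbb R$.

Suppose $\Psi(c)>0$. Choose $d$ with $m_\omega(d)=c$ and with zero net change in every other state. Dominance gives $d\succeq0$, so $\Phi_\omega(c)\ge0$. By scaling and the density of rational points, the linear extension of $\Phi_\omega$ is nonnegative on the real half-space $\Psi\ge0$. Hence $\Phi_\omega=p(\omega)\Psi$ for some $p(\omega)\ge0$. These numbers are not all zero, and after rescaling $\Phi$ they sum to $1$. The expression in the theorem is then $\Phi(d(f,g))$.\qed

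\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Asheim, G. B., C. d'Aspremont and K. Banerjee (2010). Generalized time-invariant overtaking. \emph{Journal of Mathematical Economics} 46, 519--533.
\item Asheim, G. B., K. Kamaga and S. Zuber (2022). Maximal sensitivity under Strong Anonymity. \emph{Journal of Mathematical Economics} 103.
\item Askell, A. (2018). \emph{Pareto Principles in Infinite Ethics}. PhD thesis, New York University.
\item Basu, K. and T. Mitra (2003). Aggregating infinite utility streams with intergenerational equity: the impossibility of being Paretian. \emph{Econometrica} 71, 1557--1563.
\item Basu, K. and T. Mitra (2007). Utilitarianism for infinite utility streams: a new welfare criterion and its axiomatic characterization. \emph{Journal of Economic Theory} 133, 350--373.
\item Dubey, R. S. and G. Laguzzi (2020). Equitable preference relations on infinite utility streams. arXiv:2012.06481.
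\item Dubey, R. S., G. Laguzzi and F. Ruscitti (2026). The existence of anonymous, stationary, monotone social welfare functions satisfying restricted dominance: an answer to an open question in intergenerational equity. arXiv:2610.38824.
\item Fuchs, L. (1963). \emph{Partially Ordered Algebraic Systems}. Pergamon.
\item Goodman, J. and H. Lederman (2024). Maximal social welfare relations on infinite populations satisfying permutation invariance. arXiv:2408.05851.
\item Harsanyi, J. C. (1955). Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy} 63, 309--321.
\item Lauwers, L. (2010). Ordering infinite utility streams comes at the cost of a non-Ramsey set. \emph{Journal of Mathematical Economics} 46, 32--37.
\item Lauwers, L. and P. Vallentyne (2004). Infinite utilitarianism: more is always better. \emph{Economics and Philosophy} 20, 307--330.
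\item McCarthy, D., K. Mikkola and T. Thomas (2019). Aggregation for potentially infinite populations without continuity or completeness. arXiv:1911.00872.
\item Mongin, P. and M. Pivato (2015). Ranking multidimensional alternatives and uncertain prospects. \emph{Journal of Economic Theory} 157, 146--171.
\item Pivato, M. (2014). Additive representation of separable preferences over infinite products. \emph{Theory and Decision} 77, 31--83.
\item Pruss, A. R. (2014). Linear extensions of orders invariant under abelian group actions. \emph{Colloquium Mathematicum} 137. arXiv:1309.7295.
\item Ramsey, F. P. (1928). A mathematical theory of saving. \emph{Economic Journal} 38, 543--559.
\item Svensson, L.-G. (1980). Equity among generations. \emph{Econometrica} 48, 1251--1256.
\item Tarsney, C. and T. Thomas (2020). Non-additive axiologies in large worlds. arXiv:2010.06842.
\item Van Liedekerke, L. (1995). Should utilitarians be cautious about an infinite future? \emph{Australasian Journal of Philosophy} 73, 405--407.
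\item Zame, W. R. (2007). Can intergenerational equity be operationalized? \emph{Theoretical Economics} 2, 187--202.
\end{list}
\end{small}

\end{document}
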